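\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vc}{\underline{c}}
\newcommand{\vx}{\underline{x}}
\newcommand{\vy}{\underline{y}}
\newcommand{\ol}{\overline}
\newcommand{\arad}{\overline{\mathrm{rad}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\normtwo}[1]{\lVert#1\rVert_2}

\title{Multiple Packing:\\Lower Bounds via a Greedy Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
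We revisit the lower bound on the density of multiple packings in high-dimensional Euclidean space.
For $N>0$ and $L\in\bZ_{\ge2}$, an average-radius multiple packing is a subset of $\bR^n$ in which every $L$ points have mean squared distance more than $nN$ from their centroid.
Zhang and Vatedka proved that, for fixed $N$ and $L$ and as $n\to\infty$, such packings achieve the normalized logarithmic density $\frac12\ln\frac{L-1}{2\pi eNL}-\frac{\ln L}{2(L-1)}$, a value first stated by Blinovsky.
In this paper, we prove their theorem with one Gaussian integral and one induction.
The points of the infinite packing are chosen greedily, and no large deviation estimate, expurgation or tiling is needed.
The argument works in every dimension $n$, where it falls short of the above value by at most $\frac{\ln 4}{n}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider \emph{multiple packing}, the variant of sphere packing in which the balls may overlap a bounded number of times.
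Fix $N>0$ and $L\in\bZ_{\ge2}$.
A set $\cC\subset\bR^n$ is an \emph{$(N,L-1)$-multiple packing} if no closed ball of radius $\sqrt{nN}$ contains $L$ of its points.
Its size is measured by the \emph{rate}
\begin{align}
R(\cC)\coloneqq\limsup_{K\to\infty}\frac1n\ln\frac{|\cC\cap[-K,K]^n|}{(2K)^n}.
\label{eqn:rate}
\end{align}
In the language of coding theory, $\cC$ is a \emph{list-decodable code}: if a point of $\cC$ is displaced by at most $\sqrt{nN}$, then at most $L-1$ points of $\cC$ are consistent with the outcome.

A more demanding requirement is that every $L$ points of $\cC$ have mean squared distance more than $nN$ from their centroid.
Such a set is an \emph{average-radius} multiple packing (see Definition~\ref{def:packing}).
We write $C_{L-1}(N)$ and $\ol C_{L-1}(N)$ for the best rates, as $n\to\infty$, under the standard and the average-radius requirement, respectively.

The main theorem of Zhang and Vatedka \cite[Theorem 8]{zv-ic} is a lower bound on $\ol C_{L-1}(N)$.
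For $L=2$, it is Minkowski's bound for sphere packings, which has a well-known greedy proof: the points already chosen forbid only a limited volume, so there is room for another one.
The purpose of this paper is to give a proof of the same kind for every $L$.

\section{Related works}
\label{sec:related}

The bound first appeared in the work of Blinovsky \cite{bli05}, who studied expurgated Poisson point processes.
Zhang and Vatedka report gaps in that argument \cite[Section X-F]{zv-ic}.
They analyzed Poisson processes in \cite{zv-ppp}, and then gave in \cite{zv-ic} the simplest earlier proof that we know of.
It expurgates a random code in a large cube and tiles space with the result.
The probability of a bad list is found there by Cram\'er's theorem and Laplace's method.

Two companion papers are closely related.
In \cite{zv-ee}, the same bound is derived for $C_{L-1}(N)$ from error exponents of the Gaussian channel, following an idea of Blinovsky \cite{bli99}.
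In \cite{zv-misc}, average-radius packings inside a ball are analyzed by large deviation methods, and upper bounds are proved.

In Hamming space, Guruswami, H{\aa}stad, Sudan and Zuckerman \cite{ghsz} built list-decodable binary linear codes one basis vector at a time while keeping a potential function small.
Their method was sharpened by Li and Wootters \cite{lw} and extended to average-radius list-decoding in \cite{glmrsw}.
Our induction borrows this idea; see Section~\ref{sec:connections}.

\section{Our results}
\label{sec:results}

In Theorem~\ref{thm:main}, we reprove that for all $N>0$ and $L\in\bZ_{\ge2}$,
\begin{align}
\ol C_{L-1}(N)\ge R^*\coloneqq\frac12\ln\frac{L-1}{2\pi eNL}-\frac{\ln L}{2(L-1)}.
\label{eqn:main}
\end{align}
The value $R^*$ is exactly that of \cite{bli05,zv-ic}, and our contribution is the proof.
The proof is non-asymptotic: it gives a packing of rate at least $R^*-\frac{\ln4}{n}$ in every dimension $n\ge1$.
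For comparison, the upper bound
\begin{align}
\ol C_{L-1}(N)\le C_{L-1}(N)\le\frac12\ln\frac{L-1}{2\pi eNL}
\label{eqn:upper}
\end{align}
is proved in \cite{zv-misc}. We do not use it.

\section{Our techniques}
\label{sec:techniques}

The obstacle to a greedy proof for $L>2$ is that the forbidden region is generated by $(L-1)$-tuples of earlier points.
To bound its volume, one wants few tightly clustered $(L-1)$-tuples.
Keeping those rare calls for few tightly clustered $(L-2)$-tuples, and so on.

We control clusters of all sizes with a single number.
Center a Gaussian density at each point, and let the \emph{weight} of a finite set be the integral of the product of its Gaussians, suitably normalized.
This weight has two features.
First, the weight of $L$ points is an explicit decreasing function of their average squared radius.
Second, if a point is added to a set and then integrated out, the weight of the set reappears, up to a constant factor.
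Hence the total weight of all subsets of the current code bounds the volume of the bad positions for the next point.
A good position, in turn, raises the total weight by at most $2$, so the process never stops.

\section{Organization of the paper}
\label{sec:org}

Sections~\ref{sec:notation} and~\ref{sec:def} fix the notation and the definitions.
Section~\ref{sec:lb} contains the whole proof, followed by some variants and a comparison with earlier arguments.
Two open questions are stated in Section~\ref{sec:open}.

\section{Notation and preliminaries}
\label{sec:notation}

Vectors in $\bR^n$ are underlined, and $\normtwo{\cdot}$ is the Euclidean norm.
We write $|\cS|$ for the cardinality of a finite set of points and $|\cA|$ for the Lebesgue measure of a region.
All integrals are over $\bR^n$.
The only outside facts that we need are Tonelli's theorem (a nonnegative measurable function of two variables may be integrated in either order) and the Gaussian integral
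\begin{align}
\int e^{-\normtwo{\vy-\vc}^2/(2s)}\diff\vy=(2\pi s)^{n/2},\qquad s>0,\ \vc\in\bR^n.
\label{eqn:gauss}
\end{align}

\section{Basic definitions and facts}
\label{sec:def}

We follow the definitions of \cite{zv-ic}.
An \emph{$L$-list} is a set of $L$ distinct points of $\bR^n$.

\begin{definition}[Average squared radius]
\label{def:rad}
For an $L$-list $\cL$ with centroid $\vc\coloneqq\frac1L\sum_{\vx\in\cL}\vx$, let
\begin{align*}
\arad^2(\cL)\coloneqq\frac1L\sum_{\vx\in\cL}\normtwo{\vx-\vc}^2.
\end{align*}
\end{definition}

Since $\sum_{\vx\in\cL}(\vx-\vc)=0$, expanding the squares gives, for every $\vy\in\bR^n$,
\begin{align}
\sum_{\vx\in\cL}\normtwo{\vy-\vx}^2=L\normtwo{\vy-\vc}^2+L\,\arad^2(\cL).
\label{eqn:centroid}
\end{align}

\begin{definition}[Average-radius multiple packing]
\label{def:packing}
A set $\cC\subset\bR^n$ is an \emph{$(N,L-1)$-average-radius multiple packing} if the infimum of $\arad^2(\cL)$ over all $L$-lists $\cL\subset\cC$ is larger than $nN$.
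We put
\begin{align*}
\ol C_{L-1}(N)\coloneqq\limsup_{n\to\infty}\,\sup_{\cC}R(\cC),
\end{align*}
where $\cC$ ranges over such packings in $\bR^n$.
\end{definition}

By \eqref{eqn:centroid}, an $L$-list inside a ball of radius $\sqrt{nN}$ has $\arad^2(\cL)\le nN$.
So every average-radius multiple packing is a multiple packing.
In \cite{zv-ic}, the cube in \eqref{eqn:rate} may also be replaced by other bodies; Remark~\ref{rk:window} covers all of those choices.

\section{Lower bounds for unbounded packings}
\label{sec:lb}

In this section, we construct the packing and establish \eqref{eqn:main} in the following form.

\begin{theorem}
\label{thm:main}
Let $N>0$, $L\in\bZ_{\ge2}$ and $n\in\bZ_{\ge1}$, let $R^*$ be as in \eqref{eqn:main}, and let $0<\lambda<e^{nR^*}$.
There is an $(N,L-1)$-average-radius multiple packing $\cC\subset\bR^n$ such that
\begin{align}
|\cC\cap[-K,K]^n|\ge\left\lfloor\frac\lambda2(2K)^n\right\rfloor\qquad\text{for every }K>0.
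\label{eqn:count}
\end{align}
Consequently,
\begin{align*}
\ol C_{L-1}(N)\ge\frac12\ln\frac{L-1}{2\pi eNL}-\frac{\ln L}{2(L-1)}.
\end{align*}
\end{theorem}

To prove the theorem, let
\begin{align*}
\sigma^2\coloneqq\frac{LN}{L-1},\qquad
\varphi(\vy)\coloneqq(2\pi\sigma^2)^{-n/2}e^{-\normtwo{\vy}^2/(2\sigma^2)},
\end{align*}
and define the \emph{weight} of a nonempty finite set $\cS\subset\bR^n$ by
\begin{align}
w(\cS)\coloneqq\lambda^{1-|\cS|}\int\prod_{\vx\in\cS}\varphi(\vy-\vx)\diff\vy.
\label{eqn:weight}
\end{align}
The first lemma says that a list of small weight has a large radius.
The second produces an infinite set in which all weights are small.

\begin{lemma}
\label{lem:radius}
If $\cL$ is an $L$-list and $w(\cL)\le1$, then $\arad^2(\cL)\ge nN+2N(nR^*-\ln\lambda)$.
\end{lemma}

\begin{lemma}
\label{lem:greedy}
Let $\cA_1,\cA_2,\ldots\subset\bR^n$ be measurable sets with $|\cA_m|\ge2m/\lambda$.
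There are distinct points $\vx_m\in\cA_m$, $m\ge1$, such that $w(\cS)\le1$ for every nonempty finite $\cS\subset\{\vx_1,\vx_2,\ldots\}$.
\end{lemma}

\subsection{A Gaussian integral and proof of Lemma~\ref{lem:radius}}
\label{sec:gaussian}

By \eqref{eqn:centroid}, and by \eqref{eqn:gauss} with $s=\sigma^2/L$,
\begin{align}
w(\cL)=\lambda^{1-L}\,(2\pi\sigma^2)^{-nL/2}\left(\frac{2\pi\sigma^2}{L}\right)^{n/2}\exp\left(-\frac{L\,\arad^2(\cL)}{2\sigma^2}\right).
\label{eqn:weight-list}
\end{align}
Taking logarithms and substituting $\sigma^2=\frac{LN}{L-1}$, we get
\begin{align*}
\frac{\ln w(\cL)}{L-1}
&=-\ln\lambda+n\left(\frac12\ln\frac{L-1}{2\pi NL}-\frac{\ln L}{2(L-1)}\right)-\frac{\arad^2(\cL)}{2N}\\
&=nR^*-\ln\lambda+\frac{nN-\arad^2(\cL)}{2N}.
\end{align*}
If $w(\cL)\le1$, this quantity is at most $0$, which is the claim. \qed

\subsection{Greedy selection and proof of Lemma~\ref{lem:greedy}}
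\label{sec:greedy}

Since $\varphi$ integrates to $1$, \eqref{eqn:weight} and Tonelli's theorem give
\begin{align}
w(\{\vx\})=1\qquad\text{and}\qquad\int w(\cS\cup\{\vx\})\diff\vx=\frac{w(\cS)}{\lambda}
\label{eqn:two-properties}
\end{align}
for every nonempty finite $\cS$. (The points $\vx\in\cS$ form a null set and do not affect the integral.)

We choose the points in order, so that $\cC_m\coloneqq\{\vx_1,\ldots,\vx_m\}$ satisfies
\begin{align}
W(\cC_m)\coloneqq\sum_{\emptyset\ne\cS\subseteq\cC_m}w(\cS)\le2m.
\label{eqn:invariant}
\end{align}
This holds for $\cC_0=\emptyset$.
Given $\cC_{m-1}$, let
\begin{align*}
F_m(\vx)\coloneqq\sum_{\emptyset\ne\cS\subseteq\cC_{m-1}}w(\cS\cup\{\vx\})\ge0.
\end{align*}
By \eqref{eqn:two-properties} and the induction hypothesis,
\begin{align*}
\int F_m(\vx)\diff\vx=\frac{W(\cC_{m-1})}{\lambda}\le\frac{2(m-1)}{\lambda}<|\cA_m|.
\end{align*}
As $\cC_{m-1}$ is a null set, there is therefore a point $\vx_m\in\cA_m\setminus\cC_{m-1}$ with $F_m(\vx_m)\le1$.
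Then
\begin{align*}
W(\cC_m)=W(\cC_{m-1})+w(\{\vx_m\})+F_m(\vx_m)\le2(m-1)+1+1=2m,
\end{align*}
which completes the induction.

Now let $\cS$ be a nonempty finite set of chosen points, and let $\vx_m$ be the last of them.
Either $\cS=\{\vx_m\}$, or $w(\cS)$ is one of the terms of $F_m(\vx_m)$.
In both cases $w(\cS)\le1$. \qed

\subsection{Unbounded packing and proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Apply Lemma~\ref{lem:greedy} with $\cA_m$ the dilate of $[-1,1]^n$ of volume $2m/\lambda$, and let $\cC\coloneqq\{\vx_1,\vx_2,\ldots\}$.
By Lemma~\ref{lem:radius}, every $L$-list in $\cC$ has average squared radius at least $nN+2N(nR^*-\ln\lambda)$, a fixed number larger than $nN$.
So $\cC$ is an $(N,L-1)$-average-radius multiple packing.
Whenever $m\le\frac\lambda2(2K)^n$, we have $\vx_m\in\cA_m\subseteq[-K,K]^n$.
This proves \eqref{eqn:count}, and hence $R(\cC)\ge\frac1n\ln\frac\lambda2$.
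The choice $\lambda=\frac12e^{nR^*}$ gives $R(\cC)\ge R^*-\frac{\ln4}{n}$, and letting $n\to\infty$ finishes the proof. \qed

\subsection{Variants of the construction}
\label{sec:variants}

The following remarks are not needed for Theorem~\ref{thm:main}.

\begin{remark}[Other ways of measuring density]
\label{rk:window}
Suppose that the rate is defined as $\limsup_{K\to\infty}\frac1n\ln\frac{|\cC\cap K\cB|}{|K\cB|}$ for a given compact set $\cB$ with nonempty interior.
Define $K_j$ by $|K_j\cB|=2\cdot j!/\lambda$, and apply Lemma~\ref{lem:greedy} with $\cA_m=K_j\cB$, where $j$ is the least positive integer with $j!\ge m$.
For $j\ge2$, the set $K_j\cB$ then contains at least $j!-(j-1)!=(1-\frac1j)\frac\lambda2|K_j\cB|$ points of $\cC$.
So the rate is again at least $\frac1n\ln\frac\lambda2$.
\end{remark}

\begin{remark}[Periodic packings]
\label{rk:periodic}
The packing built in \cite{zv-ic} is periodic, and ours can be made so.
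Fix $d>\sqrt{2LnN}$ and take $(\cC\cap[-K,K]^n)+(2K+d)\bZ^n$, with $\cC$ from Theorem~\ref{thm:main}.
An $L$-list inside one copy of the cube is a translate of a list in $\cC$.
Any other $L$-list has two points at distance at least $d$, so its average squared radius is at least $\frac{d^2}{2L}>nN$.
By \eqref{eqn:count}, the number of points per unit volume is at least $\frac\lambda2-o(1)$ as $K\to\infty$ with $n$ fixed.
\end{remark}

\subsection{Connections to \cite{zv-ic} and \cite{ghsz}}
\label{sec:connections}

The proof in \cite{zv-ic} has five stages.
\begin{enumerate}
\item Cram\'er's theorem expresses the probability that $L$ uniform points of $[-K,K]^n$ form a bad list, as $n\to\infty$, through the moment generating function of a singular quadratic form.
\item The form is diagonalized by an explicit orthogonal matrix.
\item The resulting integral over a rotated cube is estimated by Laplace's method as $K\to\infty$, and the exponent is optimized.
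\item A random code in the cube is expurgated.
\item Space is tiled, with gaps, by copies of this code. Here $K=n^2$, so the limits in $n$ and in $K$ must be taken together.
\end{enumerate}
The exact formula \eqref{eqn:weight-list} takes the place of the first three stages.
The induction of Section~\ref{sec:greedy} takes the place of the last two.
It never deletes a point, so the finite codes are nested and their union is already the infinite packing.
This also avoids the passage to the limit that \cite{zv-ic} identifies as a difficulty in \cite{bli05}.
On the other hand, \cite{zv-ic} determines the exact exponent of the probability of a bad list in its random ensemble.
That information is not part of the lower bound, and we do not recover it.

The ingredients of our proof have precedents.
The potential of \cite{ghsz} is the average, over all centers, of an exponential of the number of nearby codewords, and \cite{lw} tracks its excess over $1$.
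A version in which codewords are weighted by their distance from the center appears in \cite{glmrsw}.
The total weight in \eqref{eqn:invariant} is a Euclidean relative of these potentials, since
\begin{align*}
W(\cC_m)=\lambda\int\Bigg[\prod_{\vx\in\cC_m}\bigg(1+\frac{\varphi(\vy-\vx)}{\lambda}\bigg)-1\Bigg]\diff\vy.
\end{align*}
In those works, list-decodability is deduced from the final value of the potential.
Here the potential tends to infinity, and we deduce it from the increments.
The broader idea of making choices one by one while controlling a weighted count of partial bad configurations goes back to Erd\H{o}s and Selfridge \cite{es}.
Finally, up to normalization, the integral in \eqref{eqn:weight} is the Bhattacharyya coefficient of several inputs to a Gaussian channel, a quantity familiar from expurgated exponents for list-decoding; see, e.g., \cite{merhav}.

\section{Open questions}
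\label{sec:open}

The proof suggests two questions.
\begin{enumerate}
\item Lemma~\ref{lem:greedy} uses only \eqref{eqn:two-properties}, so it holds with any probability density in place of $\varphi$.
Which density gives the best bound for multiple packing in $\ell_p$, a problem raised in \cite{zv-ic}?
\item The gap $\frac{\ln L}{2(L-1)}$ between \eqref{eqn:main} and \eqref{eqn:upper} comes entirely from the factor $L^{-n/2}$ in \eqref{eqn:weight-list}.
Can a different construction reduce this gap to $O(1/L)$ for large $L$?
The corresponding question for bounded packings is asked in \cite{zv-ee}.
\end{enumerate}

\end{document}
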